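\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Imax}{\overline{I}}
\newcommand{\Pmin}{\underline{P}}
\newcommand{\Pmax}{\overline{P}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A Short Proof of the Optimal Voltage Unbalance Attenuation Law for Inverters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the minimization of negative-sequence voltage by an inverter with current and active power limits. The model is a single lossless inverter in steady state, connected to a resistive-inductive Th\'evenin grid, with power limits that admit zero power. Guo, Pal, and Jabr showed that the global optimum of this nonconvex program has three stages (O1--O3), separated by two conditions (C1 and C2). Their proof passes through four auxiliary programs and an enumeration of stationary, irregular, and nondifferentiable points. We prove the same result, including existence and uniqueness, from one inequality. The grid resistance in the squared voltage equation is split into two parts. One part is bounded by the Cauchy--Schwarz inequality and the other by the active power limit, and the equality case is the optimum. We also obtain a closed form for O3, which the original analysis describes only implicitly.
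\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{oltage} unbalance (VU) overheats machines and adds to network losses \cite{VJ2001}. An inverter can counter it by injecting negative-sequence current, which lowers the negative-sequence voltage at the point of common coupling (PCC). How far the voltage can be lowered depends on the current rating of the inverter and on the active power that its dc side can absorb.

Optimal injection under the current limit alone was studied in \cite{LK2007,NF2016,CA2018,SMA2019}, where the inverter supplies its full current at an angle fixed by the grid impedance. Guo, Pal, and Jabr \cite{GPJ} added the active power limits and the solvability of the power flow, and called the resulting program optimal voltage unbalance attenuation (OVUA). Their main result, Theorems 1--3 of \cite{GPJ}, gives the global optimum in every regime. If the current rating is large enough, VU is removed entirely (O1). Otherwise the earlier solution is optimal whenever the dc side can absorb the power it requires (O2). In the remaining case, the current limit and the absorption limit both bind (O3).

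The proof in \cite{GPJ} is the only one of this classification known to us.\footnote{Statement numbers and comparisons refer to the arXiv version of \cite{GPJ}.} It uses four auxiliary programs, four lemmas, and four claims. For two of the programs it examines all Karush--Kuhn--Tucker (KKT) points, irregular points, and nondifferentiable points, and it ends with a comparison of intersecting circles. For the existence of an optimum it refers to a companion paper on voltage support \cite{GPJdvs}. More recently, Streitmatter, Joswig-Jones, and Zhang \cite{SJZ2025,SJZ2026} showed that the pairs of active power and squared voltage reachable under a current limit form a convex set. They apply this to setpoint tracking through semidefinite programming. Our argument does not need their result.

The proof given here rests on one observation. Squaring Kirchhoff's voltage law expresses the grid voltage as a sum of terms. After the resistance $R$ is written as $r+(R-r)$, every term is bounded by an operating limit and an increasing function of the PCC voltage. For a suitable $r$, a single feasible current attains all these bounds at once, and so it has the lowest voltage.

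The contributions, under the assumptions of Section II-C, are the following.
\begin{enumerate}
\item We prove Theorems 1--3 of \cite{GPJ} in full. The only tools are the quadratic formula, the Cauchy--Schwarz inequality, and the intermediate value theorem. There are no derivatives or relaxations, and no separate existence argument is needed. O2 and O3 are two cases of one lemma.
\item We show that the equation defining O3 has exactly one root in the prescribed range of angles, a point that the proof in \cite{GPJ} leaves unsettled.
\item We give O3 in closed form, although \cite{GPJ} states that it has no explicit expression.
\end{enumerate}

The model and the three stages are due to \cite{GPJ}, as is the use of the intermediate value theorem to locate O3. The squared voltage law is the classical branch flow equation \cite{BW1989,FL2013}. Certifying a point through a bound that it attains is the usual Lagrangian sufficiency idea \cite{Everett}, with $R-r$ acting as the multiplier. What we add is the particular bound in Lemma~\ref{lem:key}. No result from these references is assumed in the proofs.

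Section II states the problem, and Section III presents the optimality results. Section IV gives explicit current references, which Section V checks against the cases in \cite{GPJ}. Section VI concludes. All proofs are in the appendices.

\section{Problem Statement}
\subsection{System Model}
We keep the model and notation of \cite{GPJ}. All quantities belong to the negative sequence at fundamental frequency, in a dq-frame aligned with the PCC voltage. Let $V$ be the magnitude of that voltage and let $\bx=(I_d,I_q)^T$ be the inverter current. The current magnitude and the active power are
\begin{equation}\label{eq:IP}
I=\sqrt{I_d^2+I_q^2},\qquad P=\tfrac32VI_d .
\end{equation}
The grid is a source of magnitude $V_g$ behind the impedance $R+jX=Ze^{j\phi}$.

\subsection{Physics of Voltage Unbalance Attenuation}
Let $\theta\in[-180^\circ,180^\circ]$ be the angle of the PCC voltage relative to the grid voltage. Kirchhoff's voltage law reads
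\begin{subequations}\label{eq:kvl}
\begin{align}
V-RI_d+XI_q&=V_g\cos\theta,\label{eq:kvla}\\
RI_q+XI_d&=V_g\sin\theta.
\end{align}
\end{subequations}
Such an angle exists exactly when the squares of the two left-hand sides add up to $V_g^2$, that is, when
\begin{equation}\label{eq:sq}
V_g^2=V^2+Z^2I^2+2V(XI_q-RI_d).
\end{equation}

\subsection{Optimal Voltage Unbalance Attenuation Model}
The OVUA program is
\begin{align*}
\mathbf{P0}:\quad \min_{I_d,I_q,V,\theta}\quad & V\\
\text{s.t.}\quad & I\le\Imax,\quad \Pmin\le P\le\Pmax,\\
& V\ge0,\quad\text{and \eqref{eq:kvl}}.
\end{align*}
The standing assumptions are those of \cite{GPJ}.
\begin{itemize}
\item The grid is unbalanced and resistive-inductive: $V_g>0$, $R>0$, and $X>0$.
\item The limits satisfy $\Imax>0$ and $\Pmin\le0<\Pmax$.
\item Inverter losses are neglected, and the limits are those available to the negative sequence.
\end{itemize}

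\section{Optimality Analysis}
The two boundary conditions are
\begin{align*}
\mathbf{C1}:\quad&\Imax\ge I_b:=V_g/Z,\\
\mathbf{C2}:\quad&\Pmin\le P_b:=\frac32\Big(R\Imax^2-\frac RZV_g\Imax\Big).
\end{align*}

\subsection{Full Mitigation of Voltage Unbalance}
\begin{theorem}\label{thm:1}
The value $V^\star=0$ is attained in P0 if and only if C1 holds. In that case, $\bx$ is an optimal current if and only if $\|\bx\|_2=I_b$.
\end{theorem}

At $V=0$ the angle $\theta$ is free. Choosing $\theta=0$ in \eqref{eq:kvl} singles out
\begin{equation}
\mathbf{O1}:\quad\bx^\star=\frac{I_b}{Z}(-R,\,X)^T .
\end{equation}

\subsection{Partial Attenuation of Voltage Unbalance}
When C1 fails, the current determines the voltage.

\begin{lemma}\label{lem:root}
Suppose that C1 fails. For each $\bx$ with $I\le\Imax$, the equations \eqref{eq:kvl} have exactly one solution $(V,\theta)$ with $V\ge0$. It satisfies $|\theta|<90^\circ$ and $V=V(\bx)>0$, where
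\begin{equation}\label{eq:V}
V(\bx):=\sqrt{V_g^2-(RI_q+XI_d)^2}+RI_d-XI_q .
\end{equation}
\end{lemma}

Write $P(\bx):=\frac32V(\bx)I_d$. If C1 fails, Lemma~\ref{lem:root} shows that P0 has the same feasible currents and the same costs as
\begin{align*}
\mathbf{P0}':\quad\min_{\bx}\quad&V(\bx)\\
\text{s.t.}\quad&I\le\Imax,\quad\Pmin\le P(\bx)\le\Pmax,\quad V(\bx)\ge0 .
\end{align*}
Theorems 2 and 3 of \cite{GPJ} are stated for P0$'$, so we may treat both programs together.

For $0\le r\le R$, define
\begin{equation}\label{eq:xr}
Z_r:=\sqrt{r^2+X^2},\qquad \bx_r:=\frac{\Imax}{Z_r}(-r,\,X)^T .
\end{equation}
The point $\bx_r$ has magnitude $\Imax$ and angle $90^\circ+\arctan(r/X)$. As $r$ goes from $0$ to $R$, it therefore traces the arc of the current limit from $90^\circ$ to $180^\circ-\phi$. The next lemma is the core of the paper.

\begin{lemma}\label{lem:key}
Suppose that C1 fails. If $r\in[0,R]$ satisfies
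\begin{equation}\label{eq:cert}
P(\bx_r)\ge\Pmin,\qquad (R-r)\big(P(\bx_r)-\Pmin\big)=0,
\end{equation}
then $\bx_r$ is the unique optimum of P0$\,'$.
\end{lemma}

The product in \eqref{eq:cert} can vanish in two ways, and these are the two remaining stages.

\begin{theorem}\label{thm:2}
If C1 fails and C2 holds, then P0 and P0$\,'$ have the unique optimal current
\begin{equation}
\mathbf{O2}:\quad\bx^\star=\frac{\Imax}{Z}(-R,\,X)^T,
\end{equation}
and $V^\star=V_g-Z\Imax$.
\end{theorem}

\begin{theorem}\label{thm:3}
If C1 and C2 both fail, then P0 and P0$\,'$ have the unique optimal current
\begin{equation}
\mathbf{O3}:\quad\bx^\star=(\Imax\cos\varphi^\star,\,\Imax\sin\varphi^\star)^T,
\end{equation}
where $\varphi^\star$ is the only angle in $[90^\circ,180^\circ-\phi]$ for which $P(\bx^\star)=\Pmin$.
\end{theorem}

\subsection{Geometric Illustration}
The following picture explains the choice of $r$; the proofs do not rely on it. Suppose that C1 fails, and work with the scaled power $V\bx$ in place of the current. A feasible point with $V\le V^\star$ has $V\bx$ in the disc of radius $V^\star\Imax$, to the right of the vertical line $VI_d=\frac23\Pmin$. The last term of \eqref{eq:sq} is a linear function of $V\bx$ with direction $(-R,X)$.

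On the truncated disc, this function is largest either at a point of tangency with the circle (O2) or at the upper corner (O3). The decomposition
\[
(-R,X)=(-r,X)+(R-r)(-1,0)
\]
resolves its direction into the outward normals of the circle and the line at that point.

\section{Implementation}
In \cite{GPJ}, O3 is reached through a feedback loop because no formula for it is available. Once the binding limits are known, however, \eqref{eq:sq} can be solved directly. One formula covers both O2 and O3.

\begin{corollary}\label{cor}
Suppose that C1 fails, and set
\begin{subequations}\label{eq:closed}
\begin{align}
p&:=\tfrac23\max\{\Pmin,P_b\},\\
q&:=\sqrt{V_g^2\Imax^2-(R\Imax^2-p)^2}-X\Imax^2 .
\end{align}
Then $q$ is real and positive, and
\begin{equation}
V^\star=\frac{\sqrt{p^2+q^2}}{\Imax},\qquad
\bx^\star=\frac{1}{V^\star}(p,\,q)^T .
\end{equation}
\end{subequations}
\end{corollary}

The underlying relation among voltage, current limit, and active power is not new. Lin, Preece, and Papadopoulos \cite[Eq.~(18)]{LPP2026} solve it for $V_g$ to predict when a current limiter activates, whereas here it is solved for $V$. The references \eqref{eq:closed} are static and require the grid parameters. We make no claim about closed-loop dynamics or robustness to model errors.

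\section{Validation}
As a check on the algebra, Table~\ref{tab} evaluates the optimum for Cases A1, B, and C of \cite{GPJ}. In per unit, the data are $Z=0.1$, $R/X=2$, and $\Imax=1.5$, and the factor $\frac32$ is absorbed in the power base. For $V_g=0.3$ this gives $P_b\approx-0.201$.

All three voltages agree with the values reported there for the lossless model. In Case C, \eqref{eq:closed} gives $p=-0.1$, $q\approx0.2337$, and $V^\star\approx0.1694$. The value computed in \cite{GPJ} is $0.169$.

\begin{table}[h]
\centering
\caption{Optimum for the Test Cases of \cite{GPJ} (per unit)}\label{tab}
\begin{tabular}{cccccc}
\hline\hline
Case&$V_g$&$\Pmin$&Stage&$(I_d^\star,I_q^\star)$&$V^\star$\\
\hline
A1&0.1&$0$&O1&$(-0.894,\,0.447)$&0\\
B&0.3&$-0.3$&O2&$(-1.342,\,0.671)$&0.150\\
C&0.3&$-0.1$&O3&$(-0.590,\,1.379)$&0.169\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}
For a single lossless inverter on a resistive-inductive grid, the three-stage optimum of Guo, Pal, and Jabr follows from the squared voltage law and one term-by-term bound. The argument shows the following.
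\begin{enumerate}
\item O2 and O3 have the same form. Each is the full current directed along $(-r,X)$, with $r=R$ in O2 and $r<R$ in O3.
\item The equality case of the bound gives existence, global optimality, and uniqueness in partial attenuation at once.
\item All three stages have explicit expressions.
\end{enumerate}
Joint control of the two sequences and networks of several inverters are not treated here.

\appendices
\section{Proof of Theorem 1}
At $V=0$, the power limits hold because $P=0$, and \eqref{eq:sq} reduces to $I=V_g/Z=I_b$. So the feasible points with $V=0$ are those whose current satisfies $I=I_b\le\Imax$, and such points exist exactly under C1. Since every feasible point has $V\ge0$, they are then precisely the optima.\qed

\section{Proof of Lemma 1}
Regard \eqref{eq:sq} as a monic quadratic equation in $V$. Its constant term $Z^2I^2-V_g^2$ is negative, because $I\le\Imax<V_g/Z$. Hence it has one negative root and one positive root. The quadratic formula and the identity
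\[
Z^2I^2=(XI_q-RI_d)^2+(RI_q+XI_d)^2
\]
show that the positive root is \eqref{eq:V}, with a positive radicand. By \eqref{eq:kvla}, $V_g\cos\theta$ equals the square root in \eqref{eq:V}. Thus \eqref{eq:kvl} determines a unique $\theta$, and $|\theta|<90^\circ$.\qed

\section{Proof of Lemma 2}
The point $\bx_r$ is feasible. Indeed, it has $I=\Imax$, $V(\bx_r)>0$, and $I_d\le0$, so $\Pmin\le P(\bx_r)\le0<\Pmax$.

Let $\bx$ be any feasible current, and write $V=V(\bx)>0$ and $P=P(\bx)$. The Cauchy--Schwarz inequality gives
\[
XI_q-rI_d\le Z_rI\le Z_r\Imax,
\]
with equality throughout if and only if $\bx=\bx_r$. Substitute $R=r+(R-r)$ in the last term of \eqref{eq:sq}, and use $VI_d=\frac23P$. Since $I\le\Imax$, $P\ge\Pmin$, and $R-r\ge0$, we obtain
\begin{align}
V_g^2&=V^2+Z^2I^2+2V(XI_q-rI_d)-\tfrac43(R-r)P\notag\\
&\le V^2+Z^2\Imax^2+2VZ_r\Imax-\tfrac43(R-r)\Pmin\notag\\
&=:F(V).\label{eq:key}
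\end{align}
The inequality is strict if $\bx\ne\bx_r$. At $\bx=\bx_r$ it is an equality, by \eqref{eq:cert}. Consequently, every feasible $\bx\ne\bx_r$ satisfies
\[
F\big(V(\bx)\big)>V_g^2=F\big(V(\bx_r)\big).
\]
As $F$ is increasing on $[0,\infty)$, it follows that $V(\bx)>V(\bx_r)$.\qed

\section{Proof of Theorems 2 and 3}
At $\bx_R$ we have $RI_q+XI_d=0$, so \eqref{eq:V} gives
\[
V(\bx_R)=V_g-Z\Imax,\qquad P(\bx_R)=P_b .
\]

\emph{Theorem 2:} If C2 holds, then $r=R$ satisfies \eqref{eq:cert}. By Lemma~\ref{lem:key}, the unique optimum is $\bx_R$, which is O2.

\emph{Theorem 3:} If C2 fails, then
\[
P(\bx_R)=P_b<\Pmin\le0=P(\bx_0).
\]
The map $r\mapsto P(\bx_r)$ is continuous, so $P(\bx_r)=\Pmin$ for some $r\in[0,R)$. Any such $r$ satisfies \eqref{eq:cert}, and so $\bx_r$ is the unique optimum by Lemma~\ref{lem:key}. In particular, only one point of the arc has $P=\Pmin$. This point is O3.\qed

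\section{Proof of Corollary 1}
In both O2 and O3 we have $I=\Imax$, $V^\star I_d^\star=p$, and $w:=V^\star I_q^\star>0$. Hence $(V^\star\Imax)^2=p^2+w^2$. Multiplying \eqref{eq:sq} by $\Imax^2$ and completing the squares gives
\[
V_g^2\Imax^2=(R\Imax^2-p)^2+(X\Imax^2+w)^2 .
\]
Since $X\Imax^2+w>0$, this forces $w=q$, and \eqref{eq:closed} follows.\qed

\begin{thebibliography}{99}

\bibitem{VJ2001}
A.~von Jouanne and B.~Banerjee, ``Assessment of voltage unbalance,'' \emph{IEEE Trans. Power Del.}, vol.~16, no.~4, pp. 782--790, 2001.

\bibitem{LK2007}
K.~Li, J.~Liu, Z.~Wang, and B.~Wei, ``Strategies and operating point optimization of STATCOM control for voltage unbalance mitigation in three-phase three-wire systems,'' \emph{IEEE Trans. Power Del.}, vol.~22, no.~1, pp. 413--422, 2007.

\bibitem{NF2016}
F.~Nejabatkhah, Y.~W. Li, and B.~Wu, ``Control strategies of three-phase distributed generation inverters for grid unbalanced voltage compensation,'' \emph{IEEE Trans. Power Electron.}, vol.~31, no.~7, pp. 5228--5241, 2016.

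\bibitem{CA2018}
A.~Camacho, M.~Castilla, J.~Miret, L.~G. de~Vicu\~na, and R.~Guzman, ``Positive and negative sequence control strategies to maximize the voltage support in resistive--inductive grids during grid faults,'' \emph{IEEE Trans. Power Electron.}, vol.~33, no.~6, pp. 5362--5373, 2018.

\bibitem{SMA2019}
M.~A. Shuvra and B.~Chowdhury, ``Distributed dynamic grid support using smart PV inverters during unbalanced grid faults,'' \emph{IET Renew. Power Gener.}, vol.~13, no.~4, pp. 598--608, 2019.

\bibitem{GPJ}
Y.~Guo, B.~C. Pal, and R.~A. Jabr, ``On the optimality of voltage unbalance attenuation by inverters,'' \emph{IEEE Trans. Sustain. Energy}, vol.~13, no.~3, 2022; arXiv:2109.10974.

\bibitem{GPJdvs}
Y.~Guo, B.~C. Pal, and R.~A. Jabr, ``Global optimality of inverter dynamic voltage support,'' arXiv:2106.16096, 2021.

\bibitem{SJZ2025}
L.~Streitmatter, T.~Joswig-Jones, and B.~Zhang, ``Geometry of the feasible output regions of grid-interfacing inverters with current limits,'' arXiv:2503.13788, 2025.

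\bibitem{SJZ2026}
L.~Streitmatter, T.~Joswig-Jones, and B.~Zhang, ``Convexity and optimal online control of grid-interfacing converters with current limits,'' arXiv:2603.17135, 2026.

\bibitem{BW1989}
M.~E. Baran and F.~F. Wu, ``Optimal capacitor placement on radial distribution systems,'' \emph{IEEE Trans. Power Del.}, vol.~4, no.~1, pp. 725--734, 1989.

\bibitem{FL2013}
M.~Farivar and S.~H. Low, ``Branch flow model: Relaxations and convexification (Parts I, II),'' \emph{IEEE Trans. Power Syst.}, vol.~28, no.~3, 2013; arXiv:1204.4865.

\bibitem{Everett}
H.~Everett III, ``Generalized Lagrange multiplier method for solving problems of optimum allocation of resources,'' \emph{Oper. Res.}, vol.~11, no.~3, pp. 399--417, 1963.

\bibitem{LPP2026}
W.~Lin, R.~Preece, and P.~N. Papadopoulos, ``Analytical prediction of equilibrium existence in current-limited grid-forming inverters,'' arXiv:2608.04740, 2026.

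\end{thebibliography}
\end{document}
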